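# Convergence of Optimality-Gap Balancing: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-gap balancing trains a multi-task model along the minimum-norm convex combination of normalized task gradients. Its existing guarantee concerns accumulation points, and it requires full gradients, no regularization, and task gradients bounded away from zero. Without the last assumption the method need not decrease the losses, and its path can have infinite length. We study when the parameters nevertheless converge. For smooth subanalytic losses, which include all real-analytic losses, every bounded run with step sizes of order $1/t$ converges to a single Pareto-stationary point. Neither convexity nor a gradient lower bound is needed. The result allows momentum, vanishing Gram regularization, and moving averages of stochastic gradients with a fixed batch size. The step-size exponent is sharp. For every $\gamma\in(1/2,1)$, we construct two tasks for which steps of order $t^{-\gamma}$ make the iterates accumulate on an entire circle, from an open set of initial points.

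## 1 Introduction

A multi-task learning (MTL) method must turn several task gradients into one update. Liu et al. [1] derive such an update by comparing each task's progress with the progress it could make alone. Under their isotropic model, the update is the point of smallest norm in the convex hull of the unit task gradients.

Their convergence theorem [1, Proposition 2] treats smooth losses that are bounded below, with steps satisfying $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. If all task gradients stay uniformly away from zero, the aggregated direction tends to zero and every accumulation point is Pareto stationary. The authors point out three restrictions: *i)* the parameter sequence is not shown to converge; *ii)* no task gradient may tend to zero; and *iii)* regularization, gradient noise, and momentum are excluded.

The second restriction changes the nature of the problem. While all gradients are bounded below, small steps decrease every loss. Once a gradient is smaller than the step size, normalization can make the iterates overshoot. This already happens for the single loss $\theta^2$, where a typical path oscillates and has infinite length. Arguments based on monotone descent and finite length therefore cannot apply.

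This paper addresses all three restrictions for tame losses, a class defined in Section 3.1. We bound the net displacement over blocks of iterations, in which the oscillations cancel. This proves convergence of the full sequence for steps of order $1/t$ (Theorem 1), also with stochastic gradients (Corollary 1). We then show that with larger steps the oscillations can sustain a permanent rotation (Theorem 2). Among the exponents $\gamma\in(1/2,1]$ permitted in [1], steps of order $t^{-\gamma}$ thus guarantee convergence of bounded runs **if and only if $\gamma=1$**.

## 2 Related Work

**Multi-Task Optimization.** Minimum-norm aggregation is studied in [2, 3]. Recent analyses cover general non-conflicting directions [4], generalized smoothness [5], and stochastic gradients with growing batches or momentum [6, 7]. For nonconvex losses they bound a stationarity measure, which does not imply that the parameters converge. The nonconvex guarantees stated for scale-invariant bargaining methods concern subsequences [8, 9]. Full convergence of descent methods is known under quasi-convexity [10] or an assumed Kurdyka–Łojasiewicz-type condition [11]. Our iteration need not be a descent method.

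**Tame Optimization.** For one analytic objective, the Łojasiewicz inequality gives convergence of descent methods, whereas bounded gradient trajectories of $C^\infty$ functions can fail to converge [12]. The closest work to our positive result is by Lai and Song [13], who prove convergence of bounded subgradient sequences for one tame objective with steps of order $1/t$. We follow their strategy of bounding displacement while the sequence moves between strata. Here the gradients are normalized, their weights vary, and there is no given scalar objective.

Josz [14] uses stratifications to study normalized descent on one objective. Lemma 1 adapts to several functions the proof of the gradient inequality by resolution of singularities [15]. Our counterexample builds on the period-two oscillation of normalized gradient descent studied in [16].

## 3 Convergence of the Training Iteration

### 3.1 Problem Setup

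**Tame Losses.** Let $l_1,\dots,l_K:\mathbb R^m\to\mathbb R$ be continuously differentiable. A point $\theta$ is *Pareto stationary* if $0\in\operatorname{conv}\{\nabla l_i(\theta):i\in[K]\}$. We call a loss *tame* if its graph over every closed ball is subanalytic. Real-analytic functions, $C^1$ semialgebraic functions, and their compositions are tame. Examples include finite-sample squared and cross-entropy losses of networks with tanh, softplus, or GELU activations.

**Shared Update.** Write $g_{i,t}=\nabla l_i(\theta_t)$, and let $\tilde g_{i,t}$ be an estimate of it. For a floor $\beta_t\in[0,1]$, define

$$N_t(g)=\frac{g}{\max\{\|g\|,\beta_t\}},\qquad u_{i,t}=N_t(\tilde g_{i,t}),$$

with $0/0=0$. Given regularizers $\rho_t\ge0$, momentum $\mu\in[0,1)$, and $v_0=0$, the iteration for $t\ge1$ is

$$
\begin{aligned}
&\lambda_t\in\arg\min_{\lambda\ge0,\ \mathbf 1^\top\lambda=1}\Big\|\sum_i\lambda_iu_{i,t}\Big\|^2+\rho_t\|\lambda\|^2,\qquad z_t=\sum_i\lambda_{i,t}u_{i,t},\\
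&v_t=\mu v_{t-1}+z_t,\qquad \theta_{t+1}=\theta_t-\eta_tv_t .
\end{aligned}\tag{1}
$$

We measure the estimation error by $e_t=\max_i\|u_{i,t}-N_t(g_{i,t})\|$. The iteration analyzed in [1] is the case $\tilde g_{i,t}=g_{i,t}$ and $\beta_t=\rho_t=\mu=0$. We call it the *exact iteration*.

### 3.2 Full-Sequence Convergence

We use three assumptions.

**A1. Losses.** The losses are tame. For some $L$, each $\nabla l_i$ is $L$-Lipschitz on the unit ball around every iterate.

**A2. Step sizes.** We have $\eta_t>0$, $\sum_t\eta_t=\infty$, and $\eta_t=O(t^{\zeta-1})$ for every $\zeta>0$.

**A3. Perturbations.** For some $\kappa\in(0,1)$, $\sum_t t^{\kappa-1}(\rho_t+e_t)<\infty$.

The Lipschitz condition holds for every bounded run if the gradients are locally Lipschitz. A2 allows $\eta_t=\eta/(t+t_0)$ with any $\eta>0$ and $t_0\ge0$, also multiplied by positive powers of $\log(t+1)$. The exact iteration always satisfies A3.

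**Theorem 1.** *Under A1–A3, either $\|\theta_t\|\to\infty$ or the whole sequence $(\theta_t)$ converges to a Pareto-stationary point $\bar\theta$. In the second case there are $C,p,q>0$ such that, for all $t$,*

$$\|\theta_t-\bar\theta\|\le C\sum_{i=1}^K\big(l_i(\theta_t)-l_i(\bar\theta)\big)_+^{\,p}+Ct^{-q}.\tag{2}$$

The proof, in Appendices A–C, divides the tasks into two groups on each short block of iterations. Tasks whose losses are very close to their limits may have rapidly changing normalized gradients, but these are almost perpendicular to a nearby stratum. The other tasks have almost constant normalized gradients, and their loss decrease controls the motion along the stratum.

### 3.3 Stochastic Gradients

Suppose that at step $t$ we observe $G_{i,t}$ with conditional mean $g_{i,t}$ given the past, and conditional variance at most $\sigma^2$. Following the gradient-tracking idea of [17], set

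$$\tilde g_{i,t}=(1-t^{-1/2})\,\tilde g_{i,t-1}+t^{-1/2}G_{i,t},\qquad \beta_t=t^{-1/8}.\tag{3}$$

**Corollary 1.** *Let the losses be tame with locally Lipschitz gradients. Assume A2 and $\rho_t=O(t^{-a})$ for some $a>0$. Almost surely, if the iterates of (1) and (3) are bounded, they converge to a Pareto-stationary point.*

One sample per task and iteration suffices, and the noise may be correlated across tasks.

## 4 Sharpness of the Step-Size Condition

A2 cannot be replaced by the step-size condition of [1], even without noise, momentum, or regularization.

**Theorem 2.** *For every $\gamma\in(1/2,1)$ there are two positive, tame, $C^2$ losses on $\mathbb R^4$ with the following property. For every sufficiently large integer $t_0$, run the exact iteration with steps $\eta_t=t^{-\gamma}$, $t\ge t_0$. For all initial points $\theta_{t_0}$ in a nonempty open set, the iterates are bounded, both task gradients are nonzero at every iterate, and the set of accumulation points is a circle. The losses are real analytic near the closure of the iterates.*

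For two unit vectors, the aggregate in (1) is their average for every $\rho_t\ge0$ [1, Appendix D]. Gram regularization therefore cannot repair this example.

## 5 Conclusion

On tame losses, optimality-gap balancing needs no gradient lower bound. With steps of order $1/t$, every bounded run converges to one Pareto-stationary point, also in the presence of momentum, averaged gradient noise, and decaying regularization. No exponent in $(1/2,1)$ gives this guarantee.

**Limitations and Future Directions.** Tameness is an assumption that [1] does not need for its weaker conclusion. We do not prove that the iterates are bounded, and the exponents in (2) are not explicit. Theorem 1 does not cover nonsmooth losses, adaptive preconditioning, or a fixed positive regularizer with three or more tasks.

## References

[1] C. Liu, J. Huang, S. Huang, S. Liu, X. Huang, and H. Yang. Balanced multi-task learning from an optimality-gap perspective. *NeurIPS*, 2026.

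[2] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51, 2000.

[3] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 350, 2012.

[4] Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

[5] Q. Zhang, P. Xiao, S. Zou, and K. Ji. MGDA converges under generalized smoothness, provably. *ICLR*, 2025.

[6] L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

[7] E. M. Chayti, A. Mirrokni, and M. Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.

[8] A. Navon et al. Multi-task learning as a bargaining game. *ICML*, 2022.

[9] S. Murthy, K. Gupta, M. Karabag, D. Fridovich-Keil, and U. Topcu. Monotonic transformation invariant multi-task learning. arXiv:2509.23948, 2025.

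[10] G. C. Bento, O. P. Ferreira, and P. R. Oliveira. Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds. arXiv:1011.0010, 2010.

[11] X. Wang, J. Wang, and C. Li. Convergence analysis of inexact descent algorithm for multiobjective optimizations on Riemannian manifolds without curvature constraints. arXiv:2103.11074, 2021.

[12] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.

[13] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

[14] C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.

[15] P. M. N. Feehan. Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. arXiv:1708.09775, 2017.

[16] S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

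[17] H. Fernando et al. Mitigating gradient bias in multi-objective learning: A provably convergent approach. *ICLR*, 2023.

[18] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

[19] K. Kurdyka and A. Parusiński. $w_f$-stratification of subanalytic functions and the Łojasiewicz inequality. *C. R. Acad. Sci. Paris Sér. I*, 318, 1994.

[20] T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.*, 42, 1998.

[21] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

[22] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

# Appendix

The proofs appear in the following order.

- Section A establishes two geometric estimates.
- Section B bounds the displacement of an oscillating path.
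- Section C proves Theorem 1.
- Section D proves Corollary 1.
- Section E proves Theorem 2.

The positive constants $c$ and $C$ may change from line to line.

## A Geometry of Tame Losses

In Sections A and B, fix a closed ball $B\subset\mathbb R^m$ and tame functions $f_1,\dots,f_K$ whose gradients are Lipschitz on $B$. Constants and smallness thresholds depend only on these data. Write $\hat g_i=\nabla f_i/\|\nabla f_i\|$, with $\hat g_i=0$ at critical points.

We say *definable* for globally subanalytic. A *stratification* of $B$ is a finite partition into definable $C^2$ submanifolds such that the frontier of each stratum is a union of strata of lower dimension. We use three published facts.

**F1** [18]. Sets described by first-order formulas in definable data are definable. Finitely many finite definable partitions of $B$ are refined by a common stratification. A positive definable function $R$ on $(0,1)$ satisfies $R(\varepsilon)>\varepsilon^N$ for some integer $N\ge1$ and all small $\varepsilon$.

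**F2** (Thom's condition [19, 20]). A continuous definable $f:B\to\mathbb R$ admits a stratification with the following properties. The set $\{f=0\}$ is a union of strata, and $f$ is $C^2$ of constant rank on each stratum. If points $x_n$ of a stratum $S$ converge to a point $y$ of a stratum $M$, and $\ker d(f|_S)(x_n)\to W$, then $W\supseteq\ker d(f|_M)(y)$.

**F3** (Uniformization and normal crossings [21, Theorem 0.1 and §4]). A compact definable set is the image of a compact real-analytic manifold under an analytic map $\pi$ with the following property. Around each point there are centered coordinates in which every component of $\pi$ is either identically zero or a monomial times a nonvanishing analytic function. (On each connected component of a uniformization, apply the normal-crossings theorem to the product of the nonzero components of the map.)

Apply F2 to each $f_i$ and take a common refinement. Let $X_k$ be the union of the strata of dimension at most $k$. These are closed sets with $\emptyset=X_{-1}\subseteq\dots\subseteq X_m=B$, and each $M_k=X_k\setminus X_{k-1}$ is a submanifold. For $y\in M_k$, let $P_y$ be the orthogonal projection onto $T_yM_k$. Then

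$$x_n\in B,\quad x_n\to y,\quad f_i(y)=0\quad\Longrightarrow\quad P_y\hat g_i(x_n)\to0.\tag{4}$$

Indeed, any subsequence has a further subsequence that lies in one stratum $S$ for $f_i$ and along which the kernels converge to some $W$. The vector $\hat g_i(x_n)$ is orthogonal to $\ker d(f_i|_S)(x_n)$. Since $f_i$ vanishes on its stratum through $y$, the space $W$ contains the tangent space of that stratum, and hence contains $T_yM_k$.

**Lemma 1.** *There are $c_0,p\in(0,1)$ and $c_1>0$ with the following property. If $y\in B$, $\max_i|f_i(y)|\le c_0$, $J\subseteq\{j:f_j(y)>0\}$, and $a_j\ge0$, then*

$$\Big\|P_y\sum_{j\in J}a_j\nabla f_j(y)\Big\|\ge c_1\sum_{j\in J}a_jf_j(y)^{1-p}.$$

*Proof.* It suffices to treat one $M=M_k$. Apply F3 to the graph of $(f_1,\dots,f_K)$ over $\overline M$. Write $\pi=(\psi,F_1,\dots,F_K)$, so that $F_i=f_i\circ\psi$.

Consider a common zero of the $F_i$, with local coordinates $s$ as in F3. Each $F_j$ is identically zero there, or equals $s^{\alpha_j}$ times a nonvanishing function, with multi-index $\alpha_j\ne0$. At a nearby point $s$, take the vector $\xi=(\operatorname{sign}s_\ell)_\ell$, which does not depend on $j$.

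If $F_j(s)>0$, then $b_j=\min\{|s_\ell|:\alpha_{j\ell}>0\}$ is positive and $F_j(s)\ge c\,b_j^{|\alpha_j|}$. On a sufficiently small neighborhood, therefore,

$$DF_j(s)\xi=F_j(s)\Big(\sum_{\ell:\alpha_{j\ell}>0}\frac{\alpha_{j\ell}}{|s_\ell|}+O(1)\Big)\ge\frac{F_j(s)}{2b_j}\ge cF_j(s)^{1-1/|\alpha_j|},$$

and $\|D\psi(s)\xi\|\le C$.

By compactness, finitely many such neighborhoods cover $\{\max_i|F_i|\le c_0\}$ for some $c_0\in(0,1)$. Choose $p\in(0,1)$ no larger than any of the finitely many numbers $1/|\alpha_j|$.

Given $y\in M$ as in the statement, choose $s$ with $\psi(s)=y$. Since $M$ is open in $\overline M$, the map $\psi$ sends a neighborhood of $s$ into $M$. Hence $\omega=D\psi(s)\xi$ belongs to $T_yM$. It satisfies $\|\omega\|\le C$ and $\langle\nabla f_j(y),\omega\rangle\ge cf_j(y)^{1-p}$ for every $j\in J$. Multiply by $a_j$, sum, and apply the Cauchy–Schwarz inequality. □

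**Lemma 2.** *There is an integer $N\ge1$ such that the following holds for all small $\varepsilon>0$ and all $k$. Let $y\in X_k$ satisfy $\operatorname{dist}(y,X_{k-1})\ge\varepsilon/2$, where the distance to $\emptyset$ is infinite.*

*(a) If $y'\in X_k$ and $\|y'-y\|\le\varepsilon^N$, then $\|(I-P_y)(y'-y)\|\le\varepsilon\|y'-y\|$.*

*(b) If $x\in B$, $\|x-y\|\le\varepsilon^N$, and $|f_i(x)|\le\varepsilon^N$, then $\|P_y\hat g_i(x)\|\le\varepsilon$.*

*Proof.* Fix $\varepsilon\in(0,1)$. We claim that both statements hold with some $R>0$ in place of $\varepsilon^N$. Otherwise take counterexamples with $R\to0$ and fixed $k$ and $i$. The admissible points $y$ form a compact subset of $M_k$, so we may assume that they converge to some $y^*\in M_k$.

Failure of (a) is impossible because $X_k$ is a $C^1$ submanifold near $y^*$. Failure of (b) gives $f_i(y^*)=0$ and contradicts (4), since $P_y\to P_{y^*}$.

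The supremum $R(\varepsilon)$ of the valid radii in $(0,1]$ is therefore positive. It is definable, so F1 completes the proof. □

## B Displacement of an Oscillating Path

Consider a finite sequence $(\theta_n)$ in $B$ with weights $w_{i,n}\ge0$, and put $T(s,t)=\sum_{n=s}^{t-1}\sum_iw_{i,n}$. For $\delta\in(0,1)$, we call the sequence a *$\delta$-path* if the following hold for all $i$ and all indices $s\le t$ and $n$.

**P1. Motion along normalized gradients.** $\big\|\theta_s-\theta_t-\sum_{n=s}^{t-1}\sum_iw_{i,n}\hat g_i(\theta_n)\big\|\le\delta$.

**P2. Approximate monotonicity.** $f_i(\theta_t)\le f_i(\theta_s)+\delta$ and $-\delta\le f_i(\theta_t)\le c_0/2$.

**P3. Small steps.** $T(n,n+1)\le\delta$.

With the constants of Lemma 1, set $C_0=2/(c_1p)$ and define

$$\Phi(\theta)=\sum_i f_i(\theta)_+^{\,p},\qquad Q(s,t)=\|\theta_s-\theta_t\|-C_0\big(\Phi(\theta_s)-\Phi(\theta_t)\big).$$

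The function $Q$ is subadditive over consecutive intervals. By P2 and subadditivity of $x\mapsto x^p$,

$$f_i(\theta_s)_+^{\,p}-f_i(\theta_t)_+^{\,p}\ge-\delta^p\qquad(s\le t).\tag{5}$$

**Lemma 3.** *Let $\varepsilon$ be small, $r=\varepsilon^{8N}$, and $\delta^p\le r^2$. On a $\delta$-path, suppose that $T(s,t)\le r$, that $\operatorname{dist}(\theta_s,X_{k-1})\ge\varepsilon$, and that $\theta_s$ and $\theta_t$ are both within $r^2$ of $X_k$. Then $Q(s,t)\le C\sqrt\varepsilon\,r$.*

*Proof.* Let $y,y'\in X_k$ be nearest points to $\theta_s,\theta_t$. Then $\operatorname{dist}(y,X_{k-1})\ge\varepsilon/2$ and $\max_i|f_i(y)|\le c_0$. Put $P=P_y$ and $D=\theta_s-\theta_t$. Since $\delta\le r^2$, P1 shows that $y'$ and all of $\theta_s,\dots,\theta_t$ lie within $2r$ of $y$. Lemma 2(a) gives

$$\|(I-P)D\|\le2\varepsilon r+2r^2.\tag{6}$$

*Splitting the tasks.* Let $J=\{j:f_j(y)\ge r^{1/4}\}$, and let $s\le n\le t$. For $i\notin J$ we have

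$$-\delta\le f_i(\theta_n)\le r^{1/4}+Cr\le\varepsilon^N,$$

so $\|P\hat g_i(\theta_n)\|\le\varepsilon$ by Lemma 2(b). For $j\in J$, Lemma 1 with a single weight gives $\|\nabla f_j(y)\|\ge c_1r^{1/4}$. Lipschitz continuity of the gradient then gives $\|\hat g_j(\theta_n)-\hat g_j(y)\|\le Cr^{3/4}\le C\varepsilon$.

Define

$$a_j=\frac{\sum_{n=s}^{t-1}w_{j,n}}{\|\nabla f_j(y)\|}\quad(j\in J),\qquad v=P\sum_{j\in J}a_j\nabla f_j(y).$$

The preceding estimates, P1, and (6) imply

$$\|D-v\|\le C\varepsilon r,\qquad\sum_{j\in J}a_j\|\nabla f_j(y)\|\le r,\qquad\sum_{j\in J}a_j\le C\varepsilon.\tag{7}$$

*Bounding the tangential motion.* Put $\Delta_j=f_j(\theta_s)-f_j(\theta_t)$. Smoothness gives $|\langle\nabla f_j(y),D\rangle-\Delta_j|\le Cr^2$. Using $v=Pv$ and (7),

$$\|v\|^2=\sum_{j\in J}a_j\langle\nabla f_j(y),v\rangle\le\sum_{j\in J}a_j(\Delta_j)_++C\varepsilon r^2.$$

Lemma 1 bounds each weight by $a_j\le\|v\|f_j(y)^{p-1}/c_1$. Solving the resulting quadratic inequality yields

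$$\|v\|\le\frac1{c_1}\sum_{j\in J}f_j(y)^{p-1}(\Delta_j)_++C\sqrt\varepsilon\,r.$$

For $j\in J$, both $f_j(\theta_s)$ and $f_j(\theta_t)$ lie in $[f_j(y)/2,\,2f_j(y)]$. By the mean value theorem,

$$f_j(y)^{p-1}(\Delta_j)_+\le\frac2p\big(f_j(\theta_s)^p-f_j(\theta_t)^p\big)_+.$$

By (5), the positive parts on the right sum to at most $\Phi(\theta_s)-\Phi(\theta_t)+K\delta^p$. Together with (7) and $\delta^p\le r^2$, this proves the lemma. □

**Proposition 1.** *There is $\chi>0$ such that, for all small $\delta$, every $\delta$-path satisfies*

$$\|\theta_s-\theta_t\|\le C_0\big(\Phi(\theta_s)-\Phi(\theta_t)\big)+C\delta^\chi\big(1+T(s,t)\big)\qquad(s\le t).$$

*Proof.* Define the scales

$$\varepsilon_0=\varepsilon=\delta^{p/(16N)^{m+1}},\qquad r_k=\varepsilon_k^{8N},\qquad\varepsilon_{k+1}=r_k^2.$$

Then $\delta^p=\varepsilon_{m+1}\le r_k^2$ for $k\le m$. We prove the following by downward induction on $k=m+1,\dots,0$:

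$$\operatorname{dist}(\theta_n,X_{k-1})\ge\varepsilon_k\ \text{ for all }n\in[s,t]\quad\Longrightarrow\quad Q(s,t)\le C\sqrt\varepsilon\,\big(r_k+T(s,t)\big).\tag{8}$$

For $k=m+1$ the hypothesis never holds, because $X_m=B$. Now let $k\le m$, assume (8) for $k+1$, and let $[s,t]$ satisfy the hypothesis for $k$. Put

$$S=\{n\in[s,t]:\operatorname{dist}(\theta_n,X_k)\le r_k^2\}.$$

By P1, P3, and (5), a single step satisfies $Q(n,n+1)\le2\delta+C_0K\delta^p\le C\sqrt\varepsilon\,r_k$. Suppose a subinterval $[s',t']$ has no interior index in $S$. Remove its first and last steps and apply the induction hypothesis to what remains, if anything. This gives

$$Q(s',t')\le C\sqrt\varepsilon\,\big(r_k+T(s',t')\big).\tag{9}$$

In particular, (8) holds if $S$ is empty. Otherwise put $s_1=\min S$ and define, for as long as possible,

$$t_j=\max\{n\in S:n\ge s_j,\ T(s_j,n)\le r_k\},\qquad s_{j+1}=\min\{n\in S:n>t_j\}.$$

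Since $T(s_j,s_{j+1})>r_k$, the number $\ell$ of blocks $[s_j,t_j]$ is at most $1+T(s,t)/r_k$. Lemma 3 at scale $\varepsilon_k$ gives $Q(s_j,t_j)\le C\sqrt\varepsilon\,r_k$. The $\ell+1$ remaining intervals satisfy (9). By subadditivity,

$$Q(s,t)\le C\sqrt\varepsilon\,\big((2\ell+1)r_k+T(s,t)\big)\le3C\sqrt\varepsilon\,\big(r_k+T(s,t)\big).$$

This proves (8), with the constant enlarged only $m+1$ times. For $k=0$ the hypothesis always holds, and we take $\chi=p/\big(2(16N)^{m+1}\big)$. □

## C Proof of Full-Sequence Convergence

*Proof of Theorem 1.* If $\|\theta_t\|\not\to\infty$, there is an accumulation point $\bar\theta$. Put $f_i=l_i-l_i(\bar\theta)$, and let $B$ be the closed ball of radius $1/2$ around $\bar\theta$. This ball lies in the unit ball around some iterate, so Sections A and B apply.

We write $t^{o(1)}$ for a quantity that is $O(t^\zeta)$ for every $\zeta>0$. Since $\|z_t\|\le1$, we have $\|v_t\|\le1/(1-\mu)$, so the steps tend to zero. Summing gradient increments and using A1 and A2 gives

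$$\Gamma_t:=\max\{1,\|g_{1,t}\|,\dots,\|g_{K,t}\|\}=t^{o(1)}.$$

**Approximate absence of conflict.** First-order optimality of $\lambda_t$ toward the $i$th vertex of the simplex gives

$$\langle u_{i,t},z_t\rangle+\rho_t\lambda_{i,t}\ge\|z_t\|^2+\rho_t\|\lambda_t\|^2\ge0.$$

Since $g_{i,t}=\max\{\|g_{i,t}\|,\beta_t\}N_t(g_{i,t})$, it follows that

$$\langle g_{i,t},z_t\rangle\ge-\Gamma_t(\rho_t+e_t).\tag{10}$$

**Removing momentum.** We use an auxiliary sequence, as is standard for the heavy-ball method [22]. Set

$$\bar\eta_t=\sum_{s\ge t}\mu^{s-t}\eta_s,\qquad x_t=\theta_t-\mu\bar\eta_tv_{t-1}.$$

Then $\eta_t\le\bar\eta_t\le t^{-1+o(1)}$. The identity $\bar\eta_t=\eta_t+\mu\bar\eta_{t+1}$ gives $x_{t+1}=x_t-\bar\eta_tz_t$. Both $x_t$ and $x_{t+1}$ lie within $C\bar\eta_t$ of $\theta_t$. For large $t$, A1 and (10) therefore give

$$l_i(x_{t+1})-l_i(x_t)\le\Gamma_t\bar\eta_t(\rho_t+e_t)+C\bar\eta_t^2,\qquad|l_i(x_t)-l_i(\theta_t)|\le C\Gamma_t\bar\eta_t.\tag{11}$$

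**Verifying P1–P3.** Let $\delta_n=n^{-\kappa/2}$. By A2 and A3,

$$\sum_{t\ge n}\big(\Gamma_t\bar\eta_t(\rho_t+e_t)+\bar\eta_t^2\big)+\sup_{t\ge n}\Gamma_t\bar\eta_t=o(\delta_n).\tag{12}$$

Choose $w_{i,t}=\bar\eta_t\lambda_{i,t}\|N_t(g_{i,t})\|$. Then

$$\Big\|x_t-x_{t+1}-\sum_iw_{i,t}\hat g_i(\theta_t)\Big\|\le\bar\eta_te_t,\qquad\sum_iw_{i,t}\le\bar\eta_t.$$

For large $n$, (12) now gives P1 and P3 with $\delta=\delta_n$ at all indices at least $n$. Also $T(n,2n)=n^{o(1)}$.

By (11) and (12), $f_i(\theta_t)\le f_i(\theta_s)+\delta_n$ whenever $n\le s\le t$ and $n$ is large. Letting $t\to\infty$ along a subsequence converging to $\bar\theta$ gives $f_i(\theta_s)\ge-\delta_n$. Taking $s=n$ along the same subsequence gives $\limsup_tf_i(\theta_t)\le0$. Thus $f_i(\theta_t)\to0$, and P2 holds as well. For large $n$, every stretch of iterates that starts at or after time $n$ and lies in $B$ is a $\delta_n$-path.

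**Convergence.** Suppose $n$ is large and $\theta_n,\dots,\theta_t\in B$. Split $[n,t]$ at the times $2^jn$, and apply Proposition 1 with $\delta=\delta_{2^jn}$ on the piece starting at $2^jn$. The values of $\Phi\ge0$ telescope. With $q=\kappa\chi/4$, we obtain

$$\|\theta_t-\theta_n\|\le C_0\Phi(\theta_n)+C\sum_{j\ge0}(2^jn)^{-q}\le C_0\Phi(\theta_n)+Cn^{-q}.\tag{13}$$

The right side tends to zero. Choose a large $n$ for which this bound, the distance $\|\theta_n-\bar\theta\|$, and all later step lengths are below $1/8$. By induction, all later iterates stay within $3/8$ of $\bar\theta$. Hence (13) holds for all large $n$ and all $t\ge n$. The sequence is Cauchy and converges to $\bar\theta$. Letting $t\to\infty$ in (13) gives (2), after enlarging $C$ to cover the initial indices.

**Stationarity.** If $\bar\theta$ were not Pareto stationary, separation would give a unit vector $d$ with $\langle\nabla l_i(\bar\theta),d\rangle>0$ for all $i$. Since $\beta_t\le1$, we would have $\langle z_t,d\rangle\ge c-e_t$ for all large $t$. But $\sum_t\bar\eta_t=\infty$ and $\sum_t\bar\eta_te_t<\infty$, so $\langle x_t,d\rangle\to-\infty$. This contradicts $x_t\to\bar\theta$. □

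## D Proof of the Stochastic Guarantee

*Proof of Corollary 1.* Bounded runs satisfy A1, so it remains to verify A3. We use an elementary fact. If $h>0$ and a nonnegative sequence satisfies

$$s_t\le(1-t^{-1/2})s_{t-1}+O(t^{-1/2-h}),$$

then $s_t=O(t^{-h})$. This follows by induction from $(t-1)^{-h}=t^{-h}(1+O(1/t))$.

Fix $i$ and write $\tilde g_{i,t}-g_{i,t}=\xi_t+b_t$. Here $\xi_1=G_{i,1}-g_{i,1}$, $b_1=0$, and

$$\xi_t=(1-t^{-1/2})\xi_{t-1}+t^{-1/2}(G_{i,t}-g_{i,t}),\qquad b_t=(1-t^{-1/2})(b_{t-1}+g_{i,t-1}-g_{i,t}).$$

Conditional unbiasedness gives $\mathbb E\|\xi_t\|^2\le(1-t^{-1/2})\mathbb E\|\xi_{t-1}\|^2+\sigma^2/t$, so $\mathbb E\|\xi_t\|=O(t^{-1/4})$. On a bounded run, $\|g_{i,t}-g_{i,t-1}\|=O(t^{-3/4})$ by A2, so $\|b_t\|=O(t^{-1/4})$.

The map $\beta_tN_t$ is the projection onto a ball, so $N_t$ is $t^{1/8}$-Lipschitz. Take $0<\kappa<\min\{a,1/8\}$. The series $\sum_tt^{\kappa-7/8}\|\xi_t\|$ has finite expectation and therefore converges almost surely. The corresponding series for $b_t$ converges on every bounded run, and $\sum_tt^{\kappa-1}\rho_t<\infty$. Summing over the tasks gives A3. □

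## E Proof of the Step-Size Threshold

*Proof of Theorem 2.* The notation in this section is independent of the previous ones.

**The losses.** Choose an integer $n\ge11$ with $(n-3)/(n+4)>\gamma$, and put $\nu=1/(n+4)$. Write $\theta=(w,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^2$ with $y=R(\cos\varphi,\sin\varphi)$. For $R\ge1/2$, define

$$F=x^n\cos\varphi,\qquad H=x^{n+6}(2-\sin2\varphi),\qquad l_\pm=\exp\Big(e^{\pm\sin\varphi}\big(\tfrac12w^2+H\pm F\big)\Big).$$

To extend these functions to $\mathbb R^4$, write $\sin2\varphi=2\sin\varphi\cos\varphi$ and replace $(\cos\varphi,\sin\varphi)$ by

$$y\Big/\sqrt{\|y\|^2+(1/4-\|y\|^2)_+^3}.$$

The resulting losses are positive, tame, and $C^2$, and they are analytic on $\{R>1/2\}$.

On that region, $\nabla l_\pm$ is a positive multiple of $U\pm V$, where

$$U=w\,e_w+\nabla H+F\,\nabla\sin\varphi,\qquad V=\nabla F+\big(\tfrac12w^2+H\big)\nabla\sin\varphi.$$

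We use the orthonormal frame $(e_w,e_x,e_R,e_\varphi)$. Neither vector has an $e_R$ component, $V_w=0$, and

$$U_x=(n+6)x^{n+5}(2-\sin2\varphi),\qquad U_\varphi=\frac{(x^n-4x^{n+6})\cos^2\varphi+2x^{n+6}}{R}.$$

The aggregate is the average of the two unit gradients:

$$z=aU+bV,\qquad a=\frac12\Big(\frac1{\|U+V\|}+\frac1{\|U-V\|}\Big),\quad b=\frac12\Big(\frac1{\|U+V\|}-\frac1{\|U-V\|}\Big).$$

**One step.** Put $s_t=|w_t|/\eta_t$ and $D=(n+4)(n+6)$. Consider states at time $t$ satisfying

$$\tfrac15\le s_t\le\tfrac45,\qquad x_t>0,\qquad Dt\le x_t^{-(n+4)}\le16Dt,\qquad1\le R_t\le2.\tag{14}$$

All asymptotic estimates below are for $t\to\infty$, uniformly over such states. We omit the index $t$ when it is clear. Since $x\asymp t^{-\nu}$, the choice of $n$ and the inequalities $2\gamma>1>n\nu$ give

$$x^{n-3}=o(\eta),\qquad\eta^2=o(x^n).\tag{15}$$

Next,

$$\|\nabla F\|^2=n^2x^{2n-2}\cos^2\varphi+x^{2n}R^{-2}\sin^2\varphi\in\big[x^{2n}/4,\ n^2x^{2n-2}\big].$$

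Hence $E:=\|\nabla F\|^2/\eta^2$ satisfies $E\to0$ and $tE\ge c\,t^{1+2\gamma-2n\nu}\to\infty$. Each of $U_x$, $U_\varphi$, and $\|V-\nabla F\|$ is $o(\|\nabla F\|)$. For $U_\varphi$, this uses $x^n\cos^2\varphi\le x\|\nabla F\|$. Consequently,

$$\|U\pm V\|^2=w^2+(1+o(1))\|\nabla F\|^2.$$

In particular, both task gradients are nonzero, and

$$a=\frac1{|w|}\Big(1-(1+o(1))\frac{E}{2s^2}\Big),\qquad|b|\le\frac{C|\langle U,V\rangle|}{\eta^3}.$$

We have $|V_x|\le Cx^{n-1}$, $|V_\varphi|\le Cx^n$, $U_x\asymp x^{n+5}$, and $x^{n+6}\le U_\varphi\le Cx^n$. Thus $|\langle U,V\rangle|\le C\min\{x^{2n},\,x^{n-2}U_\varphi\}$. By (15),

$$\frac{|bV_x|}{aU_x}\le\frac{Cx^{2n-6}}{\eta^2}=o(1),\qquad\frac{|bV_\varphi|}{aU_\varphi}\le\frac{Cx^{2n-2}}{\eta^2}=o(1).$$

Therefore $\eta z_x=(1+o(1))U_x/s$ and $\eta z_\varphi=(1+o(1))U_\varphi/s$. Also $w_{t+1}=w_t(1-\eta a)$ and $\eta_t/\eta_{t+1}=1+O(1/t)=1+o(E)$. Track the angle as a real number by setting $\varphi_{t+1}=\varphi_t-\arctan(\eta z_\varphi/R)$. We obtain

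$$s_{t+1}=1-s_t-(1+o(1))\frac{E_t}{2s_t^2},\tag{16}$$

$$x_{t+1}>0,\qquad x_{t+1}^{-(n+4)}-x_t^{-(n+4)}=(1+o(1))\frac{D(2-\sin2\varphi_t)}{s_t}\in[D,16D],\tag{17}$$

$$0\le R_{t+1}^2-R_t^2=(\eta z_\varphi)^2\le Ct^{-2n\nu},\tag{18}$$

$$\varphi_t-\varphi_{t+1}\asymp t^{-n\nu}\cos^2\varphi_t+t^{-1-2\nu}.\tag{19}$$

The step in $(x,y)$ has length $O(x^n)$, and the Hessian of $F$ along it is $O(x^{n-2})$. So $\nabla F$ changes by $o(x^n)$, which gives $E_{t+1}=(1+o(1))E_t$.

**The oscillation persists.** Take $t_0$ large and start in the open set

$$\tfrac14<s_{t_0}<\tfrac34,\qquad x_{t_0}>0,\qquad Dt_0<x_{t_0}^{-(n+4)}<16Dt_0,\qquad1<R_{t_0}<\tfrac32.$$

We show by induction that (14) holds for all $t\ge t_0$, with $s_t\in[1/4,3/4]$ whenever $t-t_0$ is even.

The bounds on $x_t$ are preserved by (17). The bounds on $R_t$ are preserved by (18), because $2n\nu>1$ and $t_0$ is large. If $s_t\in[1/4,3/4]$, then (16) gives $s_{t+1}\in[1/5,4/5]$, so (14) holds at time $t+1$. Applying (16) again yields

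$$s_{t+2}-s_t=\frac{E_t}{2}\Big(\frac1{s_t^2}-\frac1{(1-s_t)^2}+o(1)\Big).$$

This increment is $o(1)$. It is positive for $s_t\in[1/4,1/3]$ and negative for $s_t\in[2/3,3/4]$. Hence $s_{t+2}\in[1/4,3/4]$, which completes the induction.

The iterates are thus bounded, with $w_t\to0$, $x_t\to0$, and $R_t\to R_\infty\in[1,2]$.

**The rotation never stops.** By (19), $\varphi_t$ decreases, with decrements tending to zero. Suppose that it has a finite limit $\varphi_\infty$. Summing the second term of (19) gives

$$\varphi_t-\varphi_\infty\ge c\,t^{-2\nu}.$$

It follows that $|\cos\varphi_t|\ge c\,t^{-2\nu}$ for all large $t$, whether or not $\cos\varphi_\infty=0$. The first term of (19) now gives

$$\varphi_t-\varphi_{t+1}\ge c\,t^{-(n+4)\nu}=c/t.$$

This is not summable, a contradiction. Hence $\varphi_t\to-\infty$ with decrements tending to zero. The set of accumulation points is the whole circle $\{w=x=0,\ \|y\|=R_\infty\}$. □
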